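# Self-control and Optimal Local Learning in Sparsely Coded Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between storage capacity and basin of attraction is determined exactly for extremely diluted networks of binary neurons, in the limit of vanishing pattern activity $a$. The optimization runs over all time-dependent global thresholds and all centred additive local learning rules, where each neuron may use a private random label during learning. The self-control threshold attains the optimum. With a suitable rule, any fixed positive initial overlap at activity of order $a$ suffices for retrieval up to the loading $\frac45(2a|\ln a|)^{-1}$, and for weak cues the factor $\frac45$ is sharp. With the covariance rule, or with a constant threshold, this factor tends to zero with the overlap. The same loading is reached in fully connected networks with $aN\gg\ln N$ when a small constant is added to the threshold. There optimality is proved within a narrower class of rules and thresholds.

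---

Sparse patterns can be stored very efficiently by simple learning rules [1,2]. For small activity $a$ the covariance rule reaches the loading $(2a|\ln a|)^{-1}$, which is also Gardner's replica value for optimal couplings [3]. At that loading, however, retrieval needs an almost perfect initial state. If one counts only the information added to the initial state, the classical asymptotic yield is $1/(8\ln2)\approx0.18$ bits per synapse [4].

It has long been known that the basins of attraction depend on controlling the neural activity [5]. Dominguez and Bollé [6] made this control autonomous by setting the threshold equal to $(2|\ln a|)^{1/2}$ times the standard deviation of the crosstalk noise. They found numerically that this *self-control* enlarges the basins, and similar thresholds were then studied in other architectures [7]. Local learning rules have been optimized for a single retrieval step [8] and compared by simulation [9]. Couplings with optimal basins have been studied for unbiased patterns [10], and there are rigorous stability results for logarithmically sparse ones [11].

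This leaves open the question behind [6]. How large can the capacity be for a prescribed basin of attraction, in an autonomous network with this simple architecture, and does self-control reach that limit?

In this Letter we answer the question for the diluted model of [6] in the sparse limit, optimizing jointly over thresholds and centred additive local rules. Self-control is optimal, and over most of the range there is no trade-off at all. Arbitrarily weak cues of fixed strength can be completed at $4/5$ of Gardner's value. The optimal rule ranks the active neurons of each pattern at random while the pattern is learned. A weak cue ignites the first few of them, and these recruit the others in order while the threshold rises with the activity. We also prove that this mechanism works, for all times, in the fully connected network.

Unequal weights that trigger successive decoding are familiar from power allocation in sparse superposition codes [12], and the use of a small seed is familiar from spatial coupling [13]. We borrow both ideas. A memory has the further requirement that a recruited neuron must stay active as the threshold rises. This requirement produces the factor $4/5$.

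We consider $N$ neurons $\sigma_{i,t}\in\{0,1\}$ with the parallel dynamics
$$
\sigma_{i,t+1}=\mathbf 1\{h_{i,t}>\theta_t\},\qquad h_{i,t}=\sum_{j\ne i}J_{ij}(\sigma_{j,t}-a). \tag{1}
$$
For each pattern $\mu=1,\dots,p$, neuron $i$ carries a label $z_i^\mu$. The labels are independent and uniform on $Z=[0,1/a]$. The pattern is $\xi_i^\mu=\chi(z_i^\mu)$, where $\chi$ is the indicator of $[0,1]$. The patterns are thus the usual independent ones of activity $a$, and the rest of a label is private randomness, used only during learning. The couplings are
$$
J_{ij}=\frac{C_{ij}}{Ca}\sum_{\mu=1}^pF(z_i^\mu,z_j^\mu),\qquad \int F\,dz=\int F\,dz'=0,\qquad \|F\|=1. \tag{2}
$$
Here $C_{ij}\in\{0,1\}$ describes the architecture and $C$ is the connectivity. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $|\cdot|$ for the measure or cardinality of a set.

Any $F(z,z')$ as in (2) is called a *local rule*. It may be asymmetric or unbounded, and it may depend on $a$ in any way. A *graded rule* is obtained from a bounded kernel $K$ on $[0,1]^2$, independent of $a$ and with $\|K\|=1$. We extend $K$ by zero and put $F=\Pi K\Pi/\|\Pi K\Pi\|$, where $\Pi$ subtracts the mean over $Z$. Expanding $\Pi K\Pi$ gives, for small $a$ and a constant $\Lambda$,
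$$
\sup|F-K|=O(a),\qquad |F(z,z')|\le\Lambda(\chi(z)+a)(\chi(z')+a). \tag{3}
$$
The choice $K=1$ is exactly the covariance rule of [6].

For the pattern being retrieved, say $\mu=1$, the overlap, the relative activity and the relative error are
$$
m_t=\frac1{aN}\sum_i\xi_i^1\sigma_{i,t},\qquad v_t=\frac1{aN}\sum_i\sigma_{i,t},\qquad e_t=\frac1{aN}\sum_i|\sigma_{i,t}-\xi_i^1| .
$$
The initial state is called the cue, and $m_0^2/v_0$ is its *quality*. We write
$$
L=|\ln a|,\qquad p=\lfloor\alpha C\rfloor,\qquad \alpha=\frac{\lambda}{2aL},\qquad V_t=(1-2a)v_t+a .
$$
Gardner's value is $\lambda=1$; it serves here only as a unit. The self-control threshold of [6] is
$$
\theta_t^{sc}=\sqrt{2L\,\alpha aV_t}=\sqrt{\lambda V_t}. \tag{4}
$$

In the *diluted model* the $C_{ij}$ are independent with mean $C/N$. At fixed $a$ and $t$ we let $N\to\infty$ and then $C\to\infty$. The cue is drawn independently at each site, with firing probability $m_0$ if $\xi_i^1=1$ and $a(v_0-m_0)/(1-a)$ otherwise. The parameters $0<m_0\le\min(1,v_0)$ do not depend on $a$.

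The order parameters become deterministic in this limit. We allow any real sequence $\theta_t$, which covers every feedback law based on them, including uniform inhibition. We call $\lambda$ *attainable* if a rule and thresholds can be chosen for each $a$ so that $\lim_{a\to0}\limsup_{t\to\infty}e_t=0$. The *capacity* is the supremum of the attainable $\lambda$.

For $0<\rho<1$ put $b=\rho^{-1/2}$ and $w=(b-\sqrt{b^2-1})^2$, and define
$$
\frac1{\lambda_*(\rho)}=\frac54+\min\Big\{0,\ \min_{w\le r\le\rho}r\big[\phi(r)-\tfrac14\big]\Big\},\qquad \phi(r)=\frac{(b-\sqrt r)^2}{1-r}+\frac{\ln r}4 . \tag{5}
$$

**Theorem 1.** *Consider the diluted model with a cue of quality $\rho<1$.*

*(i) The capacity over all local rules and all threshold sequences is $\lambda_*(\rho)$. Every smaller $\lambda$ is attained by the self-control threshold (4) with a graded rule. Moreover,*
$$
\lambda_*(\rho)=\tfrac45\quad\text{if and only if}\quad \rho\le\rho_*=0.732\ldots
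$$

*(ii) If $v_0\le1$, the capacity over all local rules with a time-independent threshold is $1/(2-r-\ln r)$, where $r\in(0,1)$ solves $(1-r)/\sqrt r=(1-m_0)/m_0$. This behaves as $1/(2|\ln m_0|)$ for $m_0\to0$.*

*(iii) The capacity of the covariance rule over all threshold sequences is $\rho$.*

For example, at $v_0=1$ and $m_0=0.1$ the three capacities are $0.8$, $0.156$ and $0.01$.

In the *fully connected model* $C=N$ and $C_{ij}=1$. We let $a\to0$ as $N\to\infty$, with $aN/\ln N\to\infty$, and evaluate (4) at the actual activity of the network. Each pattern is given a nonzero cue. Conditionally on that pattern, the cue must be independent of all labels; otherwise it is arbitrary.

**Theorem 2.** *Consider the fully connected model and fix $0<\rho<1$.*

*(a) If $\lambda<\lambda_*(\rho)$, there are a graded rule, a time $T$ and a number $\zeta_*>0$ with the following property. Fix $0<\zeta_0<\zeta_*$ and $\delta>0$, and use the threshold $\theta_t^{sc}+\zeta_0$. With probability tending to one, every pattern whose cue has quality at least $\rho$ is retrieved with $e_t\le\delta$ for all $t>T$.*

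*(b) If $\lambda>\lambda_*(\rho)$, fix any graded rule, any $\zeta_0>0$ and any $\bar v<\infty$. There is $\delta>0$ such that, with probability tending to one, none of the cues with quality at most $\rho$ and $v_0\le\bar v$ leads to $e_t\le\delta$ at two consecutive times $t\ge1$. This holds simultaneously for all threshold sequences with $\theta_t\ge\theta_t^{sc}+\zeta_0$.*

We start with the evolution equation of the diluted model, obtained by the tree argument of [14]. Let $x_t(z)$ be the limiting firing probability of a neuron with $z_i^1=z$. Then $v_t=\int x_t$ and $e_t=\int|x_t-\chi|$. Write $Fx(z)=\int F(z,z')x(z')dz'$, and let $\bar\Phi$ be the standard Gaussian tail function.

**Lemma 1.** *For every local rule these limits exist, and*
$$
x_{t+1}=\bar\Phi\big(\sqrt{2L}\,(\tau_t-y_t)\big),\qquad y_t=\frac{Fx_t}{\sqrt{\lambda V_t}},\qquad \tau_t=\frac{\theta_t}{\sqrt{\lambda V_t}}. \tag{6}
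$$

*Proof.* As $N\to\infty$, the ancestors of a neuron up to any fixed depth form a Poisson($C$) branching tree. The trees of two neurons are independent, so empirical averages converge to tree averages. Let $\mathbf z=(z^1,\dots,z^p)$ be the labels of the root. We show by induction that
$$
\psi_t(\mathbf z)=E[\sigma_t|\mathbf z]-x_t(z^1)
$$
tends to zero in mean square as $C\to\infty$. It vanishes at $t=0$.

Given $\mathbf z$, the field is a compound Poisson sum of rate $C$. Its jumps are $\sqrt p\,X(\sigma'-a)/(Ca)$, where $(\mathbf z',\sigma')$ is an independent copy of $(\mathbf z,\sigma_t)$ and $X=p^{-1/2}\sum_\mu F(z^\mu,z'^\mu)$.

By centring, the conditional mean of the field is $Fx_t(z^1)+\sum_\mu F\psi^\mu(z^\mu)$, where $\psi^\mu(z)=E[\psi_t|z^\mu=z]-E\psi_t$. The terms of the last sum are independent and centred. By $\|F\|=1$ and Bessel's inequality, its second moment is at most $E\psi_t^2\to0$.

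The conditional variance is $(p/Ca^2)\,E[X^2((1-2a)\sigma'+a^2)\,|\,\mathbf z]$. The central limit theorem and $EX^2=a^2$ show that $X^2$ is uniformly integrable. We may therefore replace $\sigma'$ by $x_t(z'^1)$ and drop the term $\mu=1$ from $X$, with errors that vanish in $L^1$. By the law of large numbers the variance tends in probability to $\alpha aV_t=\lambda V_t/2L>0$.

Uniform integrability also gives Lindeberg's condition in probability. The conditional law of the field is thus asymptotically Gaussian, which proves (6) and the induction step. ∎

For large $L$, Eq. (6) says that a neuron fires when its signal exceeds the threshold. If the neurons with $z\le s$ are active, the signal is a primitive $R(s)$ of a row of the kernel, and that row contributes $\int R'^2$ to $\|F\|^2$. This leads to a variational problem, which we solve first.

To treat cases (i) and (ii) together, we put
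$$
g(s)=\sqrt s,\quad b=\rho^{-1/2}\quad\text{in case (i)};\qquad g(s)=1,\quad b=1/m_0\quad\text{in case (ii)}.
$$
For absolutely continuous $R$ with $R(0)=0$, let $\mathcal E(R)=\int_0^1R'^2$. For $0<r\le1$, let $R_{r,b}$ be the least concave function on $[0,1]$ such that
$$
R(0)=0,\qquad R\ge g\ \text{ on }[r,1],\qquad R(1)\ge b .
$$
It minimizes $\mathcal E$ among all functions obeying these constraints. Indeed, integration by parts gives $\mathcal E(R)-\mathcal E(R_{r,b})\ge2\int(R-R_{r,b})\,d\pi$ with $\pi=-dR_{r,b}'+R_{r,b}'(1)\delta_1$. This measure is nonnegative and is carried by points where a constraint is tight.

For $b=1$ the minimizer is $R_{r,1}(s)=\min\{sg(r)/r,\,g(s)\}$. We define
$$
G(r)=r\,\mathcal E(R_{r,b})+\int_r^1\mathcal E(R_{z,1})\,dz=G_0(r)+rD(r),\qquad H=\inf_{0<r\le1}G(r), \tag{7}
$$
where $D(r)=\mathcal E(R_{r,b})-\mathcal E(R_{r,1})\ge0$.

In case (i), $\mathcal E(R_{z,1})=1-\frac14\ln z$, so $G_0(r)=(5-r)/4$. The tangent from $(1,b)$ touches $\sqrt s$ at $s=w$. For $r\le\rho$ the minimizer is therefore linear up to $r$, follows $\sqrt s$ up to $\max(r,w)$, and is linear afterwards. This gives $D(r)=\phi(\max(r,w))$. For $r\ge\rho$ the minimizer is $bs$, and $G'=b^2-1+\frac14\ln r>0$. Hence $H=1/\lambda_*(\rho)$. Furthermore,
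$$
\phi'(r)=\Big(\frac{b-\sqrt r}{1-r}-\frac1{2\sqrt r}\Big)^2\ge0,\qquad \phi(w)-\frac14=\frac14\Big(\frac1w+\ln w-2\Big).
$$
Thus $H=5/4$ exactly when $1/w+\ln w\ge2$, that is, when $w\le0.3178\ldots$. Since $\rho=4w/(1+w)^2$, this gives $\rho_*$.

In case (ii), $\mathcal E(R_{z,1})=1/z$ and $G_0(r)=1-\ln r$. For $r\ge1/b$ the function $G=rb^2-\ln r$ is increasing. For $r\le1/b$ we have $G=1-\ln r+r(b-1)^2/(1-r)$. This is convex, with its minimum at $(1-r)/\sqrt r=b-1$, where $G=2-r-\ln r$.

In both cases it remains to show that the capacity is $1/H$. We first construct the rule. For a kernel $K$, write $\Sigma_z(s)=\int_0^sK(z,z')dz'$.

**Lemma 2.** *If $\lambda H<1$, there are a bounded $K$ with $\|K\|=1$ and constants $r\in(0,1]$, $c>0$, $\Gamma>1$ and $\kappa>\sqrt\lambda$ such that, for $r\le s\le1$,*
$$
\begin{aligned}
\Sigma_z(s)-\Sigma_{\tilde z}(s)&\ge c(\tilde z-z)&&\text{for } z\le\tilde z\le1,\\
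\Sigma_z(s)&\ge\kappa g(s)&&\text{for } z\le\min(1,\Gamma s),\\
\Sigma_z(1)&\ge\kappa b&&\text{for } z\le r.
\end{aligned}\tag{8}
$$

*Proof.* Choose $r$ with $\lambda G(r)<1$. Let $K^0(z,\cdot)=R_{r,b}'$ for $z\le r$ and $K^0(z,\cdot)=R_{z,1}'$ for $z>r$. This kernel is bounded, and $\|K^0\|^2=G(r)$. The primitives of its rows are nonincreasing in $z$. At $s\ge r$ they are at least $g(s)/\Gamma$ whenever $z\le\Gamma s$.

Put $K=[K^0+\epsilon(1-z)]/\mathcal N$, where $\mathcal N$ is the norm of the numerator. Then (8) holds with $c=\epsilon r/\mathcal N$ and $\kappa=1/(\Gamma\mathcal N)$. For small $\epsilon$ and $\Gamma-1$ we have $\kappa>\sqrt\lambda$. ∎

For $\rho\le\rho_*$ the seed size $r$ can be taken arbitrarily small. The kernel of case (i) then approaches
$$
K(z,z')=\sqrt{\tfrac45}\times\begin{cases}1/\sqrt z,&z'<z,\\[2pt] 1/(2\sqrt{z'}),&z'>z.\end{cases}
$$
Before normalization, the first line costs $1$ and recruits the neuron. The second line costs $\frac14$ and keeps it active.

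*Proof of Theorem 1, attainability.* Take $K$ from Lemma 2, and put
$$
\theta(s)=\sqrt\lambda\,g(s)+\zeta_0,\qquad 0\le\zeta_0<\zeta_*=(\kappa-\sqrt\lambda)\sqrt{\min(r,\rho)} .
$$
Then $\theta(s)<\kappa g(s)$ for $s\ge\min(r,\rho)$. We also have $v_0\ge m_0\ge\rho$ and $m_0b\ge g(v_0)$. Define
$$
s_1=|\{z\le1:m_0\Sigma_z(1)>\theta(v_0)\}|,\qquad s_{t+1}=|\{z\le1:\Sigma_z(s_t)>\theta(s_t)\}|. \tag{9}
$$
By (8) these sets are initial intervals, and signal equals threshold for at most one $z$. Also $s_1\ge r$ and $s_{t+1}\ge\min(1,\Gamma s_t)$. Hence $s_T=1$ for $T=1+\lceil|\ln r|/\ln\Gamma\rceil$. At that point there is a uniform margin,
$$
\inf_{z\le1}\Sigma_z(1)\ge\kappa>\theta(1). \tag{10}
$$

In case (i) we take $\zeta_0=0$ and use (4), which equals $\theta(v_t)+o(1)$ for bounded $v_t$. In case (ii) we use the constant $\sqrt\lambda+\zeta_0$ with $\zeta_0>0$. Then $\tau_t\ge1$ always in case (i), and in case (ii) whenever $v_t\le1+\delta_0$, for some fixed $\delta_0>0$ and small $a$.

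Suppose that $v_t$ is bounded and $\tau_t\ge1$. For $z>1$, Eq. (3) and $V_t\ge a$ give $y_t(z)=O(\sqrt a)$, so
$$
\int_{z>1}x_{t+1}\le a^{-1}\bar\Phi\big(\sqrt{2L}(1-O(\sqrt a))\big)=O(L^{-1/2}). \tag{11}
$$
For $z\le1$ we have $Fx_t=Kx_t+O(a)$. By induction and dominated convergence, $x_t\to\mathbf 1_{[0,s_t]}$ in $L^1$ for $1\le t\le T$. In particular $e_T\to0$.

By (10) and (11), once $e_t$ is below a small fixed constant, $e_{t+1}=o(1)$ uniformly in the state. Hence $\sup_{t\ge T}e_t\to0$.

For (iii) take $K=1$, $\lambda<\rho$ and the threshold (4). Since $m_0>\sqrt{\lambda v_0}$ and $1>\sqrt\lambda$, the same argument applies with $T=1$. ∎

We now turn to the converse. An arbitrary rule need not recruit neurons in any order, and its trajectory may be arbitrarily long. We therefore record only the largest signal that a state of size $s$ can deliver,
$$
U_z(s)=\sup\Big\{Ff(z):\ 0\le f\le1,\ \int f\le s\Big\}.
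$$
This is the primitive of the decreasing rearrangement of $F(z,\cdot)_+$. It is concave and nondecreasing, $U_z(0)=0$, and
$$
\int\mathcal E(U_z)\,dz\le\|F\|^2=1. \tag{12}
$$

**Lemma 3.** *Let $\ell>0$ and $\ell^2H>1$. For all sufficiently small $\epsilon>0$, depending only on $\ell$, $b$ and $g$, there is no kernel of norm one with a finite sequence $u_1,\dots,u_{T+1}\ge0$ such that*
$$
u_1\le|\{z:U_z(1)>\ell b\}|+\epsilon,\qquad u_{t+1}\le|\{z:U_z(u_t)>\ell g(u_t)\}|+\epsilon, \tag{13}
$$
*and $u_T,u_{T+1}\in[1-\epsilon,1+\epsilon]$.*

*Proof.* Suppose that they exist, and put $\ell'=(1-\epsilon)\ell$. By monotonicity and concavity, $U_z(u_T)>\ell g(u_T)$ implies $U_z(1)>\ell'$. We may therefore set $u_T=u_{T+1}=1$, at the price of replacing $(\ell,\epsilon)$ by $(\ell',2\epsilon)$ in (13). Let $\epsilon'=\sqrt{2\epsilon}<1$.

Read the sequence backwards from time $T$, and let $1=r_0>r_1>\dots>r_n$ be its successive strict minima. Stop at time $1$, or as soon as $r_n<\epsilon'$. For $j\ge1$, the term that follows $r_j$ in forward time is at least $r_{j-1}$, and $r_{j-1}\ge\epsilon'$. The sets $A_j=\{z:U_z(r_j)>\ell'g(r_j)\}$ thus satisfy
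$$
|A_0|\ge1-\epsilon',\qquad |A_j|\ge(1-\epsilon')r_{j-1}. \tag{14}
$$
In particular $r_n>0$. If $r_n\ge\epsilon'$, then $u_1\ge r_n$, so $B=\{z:U_z(1)>\ell'b\}$ has $|B|\ge(1-\epsilon')r_n$.

Introduce weights $\omega_0=1$ and, for $j\ge1$,
$$
\omega_j=\frac{\sqrt{r_{j-1}}-\sqrt{r_j}}{\sqrt{r_{j-1}}+\sqrt{r_j}}\quad\text{in case (i)},\qquad \omega_j=\frac1{r_j}-\frac1{r_{j-1}}\quad\text{in case (ii)}.
$$
The product $\omega_jr_{j-1}$ is at least $(r_{j-1}-r_j)/4$ in case (i) and at least $\ln(r_{j-1}/r_j)$ in case (ii). In both cases
$$
1+\sum_{j\ge1}\omega_jr_{j-1}\ge G_0(r_n). \tag{15}
$$

We claim that every absolutely continuous $R$ with $R(0)=0$ obeys
$$
\mathcal E(R)\ge\sum_{j=0}^n\omega_j\mathbf 1\{R(r_j)\ge g(r_j)\}+D(r_n)\mathbf 1\{R(1)\ge b\}. \tag{16}
$$
With $R_0=R_{r_n,1}$ we have the identity
$$
\mathcal E(R)=\mathcal E(\min(R,R_0))+\big[\mathcal E(\max(R,R_0))-\mathcal E(R_0)\big].
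$$
By the minimizing property the bracket is nonnegative, and it is at least $D(r_n)$ if $R(1)\ge b$. Let $j_1<\dots<j_d$ be the indices with $R(r_j)\ge g(r_j)$; if there are none, (16) is proved. At these levels $\min(R,R_0)=g$. We apply the Cauchy–Schwarz inequality between them.

In case (i), the interval $[0,r_{j_d}]$ contributes at least $1\ge\omega_{j_1}$ to the first term. For $2\le l\le d$, the interval $[r_{j_l},r_{j_{l-1}}]$ contributes at least
$$
\frac{\sqrt{r_{j_{l-1}}}-\sqrt{r_{j_l}}}{\sqrt{r_{j_{l-1}}}+\sqrt{r_{j_l}}}\ge\omega_{j_l}.
$$
In case (ii), $[0,r_{j_d}]$ alone contributes at least $1/r_{j_d}=\sum_{j\le j_d}\omega_j$. This proves (16).

Apply (16) to $R=U_z/\ell'$ and integrate over $z$. By (12), (14) and (15), $\ell'^{-2}$ is at least $(1-\epsilon')G(r_n)$ if $r_n\ge\epsilon'$, and at least $(1-\epsilon')G_0(\epsilon')$ otherwise. Thus
$$
\ell'^{-2}\ge(1-\epsilon')\min\{H,G_0(\epsilon')\}.
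$$
Since $G_0(0+)\ge H$, this contradicts $\ell^2H>1$ for small $\epsilon$. ∎

*Proof of Theorem 1, converse.* Fix $0<\eta<1/6$ and $0<\epsilon\le\eta/2$. Put
$$
\ell=(1-6\eta)\sqrt\lambda,\qquad \beta=\tfrac12\min(1,\epsilon\lambda\eta^2).
$$
Suppose that $e_T,e_{T+1}\le\epsilon/2$ for some $T\ge1$. We construct a sequence as in Lemma 3. Below, how small $a$ must be depends only on $\lambda,\eta,\epsilon,m_0,v_0$, and not on the rule, the thresholds or $T$. For $a\le1/4$ we have $V_t\ge v_t/2$, and hence $\|y_t\|^2\le2/\lambda$.

Call step $t$ *low* if $\tau_t\le1-2\eta$, and *high* otherwise. By Chebyshev's inequality, $y_t\ge-\eta$ on at least half of $Z$. A low step therefore gives
$$
v_{t+1}\ge(2a)^{-1}\bar\Phi\big(\sqrt{2L}(1-\eta)\big)\ge a^{-\eta}.
$$
The Lipschitz bound for $\bar\Phi$ gives $\|x_{t+1}-\bar\Phi(\sqrt{2L}\tau_t)\|^2\le L/\lambda$. Since $F$ annihilates constants, after a low step
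$$
\|y_{t+1}\|^2\le2La^\eta/\lambda^2\le\epsilon\eta^2 .
$$
So a low threshold floods the network and erases the signal.

Put $u_{t+1}=0$ after a low step, and $u_{t+1}=\int x_{t+1}\mathbf 1\{x_{t+1}>\beta\}$ after a high one. For all $t\ge1$ we then have
$$
y_t(z)\le\frac{U_z(u_t)}{\sqrt{\lambda V_t}}+f_t(z),\qquad \|f_t\|^2\le\epsilon\eta^2 . \tag{17}
$$
After a low step take $f_t=y_t$. After a high step take $f_t=F(x_t\mathbf 1\{x_t\le\beta\})/\sqrt{\lambda V_t}$, whose squared norm is at most $2\beta/\lambda$. At $t=0$, centring gives $Fx_0(z)\le m_0U_z(1)$.

Let step $t\ge1$ be high. For small $a$, $x_{t+1}(z)>\beta$ implies $y_t(z)>\tau_t-\eta$. The set $\{f_t>\eta\}$ has measure at most $\epsilon$, and $\tau_t-2\eta\ge(1-3\eta)\tau_t$. So (17) yields
$$
u_{t+1}\le|\{z:U_z(u_t)>(1-3\eta)\theta_t\}|+\epsilon . \tag{18}
$$
If step $0$ is high, the same bound holds for $u_1$ with $m_0U_z(1)$ in place of $U_z(u_t)$.

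Steps $T-1$ and $T$ are high, because $v_T,v_{T+1}\le2$. Since $\beta\le1/2$, we have $|u_t-1|\le2e_t\le\epsilon$ at $t=T$ and $t=T+1$.

Every high step satisfies $(1-3\eta)\theta_t\ge\ell\sqrt{v_t}$, and $v_t\ge u_t$ for $t\ge1$. Thus (18) gives (13) for case (i); at low steps (13) is trivial. If the threshold is constant, it equals $\theta_T$. Then $V_T\ge1-\eta$ gives $(1-3\eta)\theta_t\ge\ell$ at every step, which is (13) for case (ii). If $\lambda H>1$, we choose $\eta$ with $\ell^2H>1$ and then $\epsilon$ small, and obtain a contradiction with Lemma 3.

For (iii), let $\lambda>\rho$ and choose $\ell^2>\rho$ and $\epsilon<\rho$. The covariance rule has $U_z(s)\le s$. Then (13), in the form of case (i), forces $u_t\le\epsilon$ for all $t$. This contradicts $u_T\ge1-\epsilon$. ∎

Next we treat the fully connected network, where feedback correlates the state with the noise. As in [15], we control the noise on many states at once. Put $k=aN$. A pattern has only $e^{O(k)}$ subsets, whereas an appreciable noise on order $k$ neurons has a probability exponentially small in $kL$. The estimate can therefore be made uniform over all partial patterns.

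Fix a graded rule. For sets of neurons $A$ and $B$, the crosstalk is
$$
W(A,B)=\frac1k\sum_{\mu\ge2}\ \sum_{i\in A,\,j\in B,\,i\ne j}F(z_i^\mu,z_j^\mu).
$$

**Lemma 4.** *Fix $\zeta>0$ and $M\ge1$, let $\delta>0$ be sufficiently small, and let $N$ be large. For any given set $\Omega$ of at most $Mk$ neurons, the following holds with probability at least $1-e^{-k}$. For every $S$ with $|S\setminus\Omega|\le\delta k$, all but $\delta k/2$ neurons satisfy*
$$
|W(\{i\},S)|\le2\zeta\quad(i\in\Omega),\qquad W(\{i\},S)\le\sqrt{\lambda|S|/k}+2\zeta\quad(i\notin\Omega).
$$

*Proof.* Let $n=\lfloor\delta k/10\rfloor$. Fix $\gamma_0$, and take $\delta\le1$ with $8\Lambda\gamma_0\delta\le1$. We first show that
$$
\ln Ee^{\gamma LW(A,B)}\le\frac{\lambda\gamma^2L|A||B|}{4k}+o(kL), \tag{19}
$$
uniformly for $|\gamma|\le\gamma_0$ and disjoint sets with $|A|\le n$ and $|B|\le Mk$.

Consider a single pattern. Put $\nu=\gamma L/k$, $Y(z)=\sum_{i\in A}F(z_i,z)$ and $\Xi=\sum_{j\in B}Y(z_j)$. Let $\mathcal V=a\int Y^2$, so that $E\mathcal V=a^2|A|$. Let $X$ be the number of neurons of $A$ that are active in this pattern. Since $Y$ has mean zero, averaging over the labels in $B$ gives
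$$
Ee^{\nu\Xi}\le Ee^{\Theta},\qquad \Theta=\tfrac12\nu^2|B|\,\mathcal V\,e^{|\nu|\sup|Y|}.
$$
By (3), $|\nu|\sup|Y|\le2\Lambda|\nu|(X+an)\le L/2$. Hence $\Theta\le O(L^2\sqrt a)\,\mathcal V/(ak)$.

Changing one label changes $\sqrt{\mathcal V}$ by at most $4\Lambda\sqrt a$. The bounded differences inequality [16] then gives $Ee^{c_1\mathcal V/(ak)}\le2$ for a constant $c_1>0$. In particular $Ee^{2\Theta}\le2$ for large $N$.

Fix a small $\epsilon>0$. On the event where $X\le\epsilon k/L$ and $\mathcal V\le\epsilon k/L^2$, both $|\nu|\sup|Y|$ and $\Theta$ are $O(\epsilon)$. There
$$
e^\Theta\le1+(1+O(\epsilon))\,\nu^2|B|\mathcal V/2 .
$$
The complementary event has probability at most
$$
(eaL/\epsilon)^{\epsilon k/L}+2e^{-c_1\epsilon/(aL^2)}\le a^{8},
$$
because $k/L\to\infty$. By the Cauchy–Schwarz inequality it contributes at most $2a^4$ to $Ee^\Theta$. As $\epsilon$ is arbitrary,
$$
\ln Ee^{\nu\Xi}\le\tfrac12\nu^2a^2|A||B|+o(a^2L^2).
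$$
Multiplying by $p-1\le\lambda k/(2a^2L)$ gives (19).

For overlapping sets, $W(A,B)$ is the average of $4W(A\cap I,B\setminus I)$ over all sets of neurons $I$. By Jensen's inequality, (19) then holds for $|\gamma|\le\gamma_0/4$, with its main term multiplied by $16$.

We now exclude three kinds of pairs $(A,B)$ with $|A|=n$, by the exponential Markov inequality. The values of $\gamma$ used are bounded in terms of $\zeta$, $M$ and $\lambda$, which fixes $\gamma_0$.

1. $A\cap\Omega=\emptyset$, $B\subset\Omega$ and $W(A,B)>ny$, where $y=\sqrt{\lambda|B|/k}+\zeta$. There are at most $e^{(1+o(1))nL}$ such pairs of sets. With $\gamma=2/y$, each has probability at most $\exp\{-nL[2-\lambda|B|/(ky^2)-o(1)]\}$. The bracket exceeds $1$ by a fixed amount.

2. $A,B\subset\Omega$ and $|W(A,B)|>n\zeta$. There are $e^{O(k)}$ pairs. With $\gamma=\pm\zeta/(8\lambda M)$, each has probability at most $\exp\{-nL[\zeta^2/(16\lambda M)-o(1)]\}$.

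3. $|B|\le\delta k$ and $|W(A,B)|>n\zeta$. There are at most $e^{(11+o(1))nL}$ pairs. With $\gamma=\pm13/\zeta$, each has probability at most $\exp\{-nL[13-676\lambda\delta/\zeta^2-o(1)]\}$.

For small $\delta$ and large $N$ the total probability is below $e^{-k}$. If no such pair occurs, split $S$ into $S\cap\Omega$ and $S\setminus\Omega$. The three items leave fewer than $n$, $2n$ and $2n$ exceptional neurons, and $5n\le\delta k/2$. ∎

*Proof of Theorem 2.* The terms in (2) are orthogonal, so
$$
E\sum_i\Big(a\sum_{j\ne i}J_{ij}\Big)^2\le Na^2\alpha=\frac{\lambda k}{2L}.
$$
For fixed $\zeta$ and $\delta$, with probability tending to one, the term $-a$ in (1) therefore shifts at most $\delta k/2$ fields by more than $\zeta$. This event is common to all patterns. Every other event used below fails with probability at most $N^{O(1)}e^{-c_2k}$ for some $c_2>0$. Since $p\le N^2$ and $k/\ln N\to\infty$, it suffices to treat pattern 1.

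Let $P$ be the active set of this pattern and $S_t$ that of the state, and write $z_i=z_i^1$. We condition on $P$ and $S_0$, and may assume that $|P|/k$ is as close to $1$ as we wish. The labels in $P$ are then independent and uniform on $[0,1]$, and the law of the other patterns is unchanged. In part (a) we have $\rho\le m_0\le v_0\le4/\rho$. So in both parts $\Omega=P\cup S_0$ has at most $Mk$ elements, for a fixed $M$.

Take $\zeta\le\zeta_0/16$ and then $\delta$ small. By (3) and Lemma 4, for every state $S$ with $|S\setminus\Omega|\le\delta k$, all but $\delta k$ neurons satisfy
$$
\Big|h_i-\frac1k\sum_{j\in S\cap P}K(z_i,z_j)\Big|\le4\zeta\quad(i\in P),\qquad h_i\le\sqrt{\lambda|S|/k}+4\zeta\quad(i\notin P). \tag{20}
$$
The threshold is at least $\sqrt{\lambda|S|/k}+\zeta_0-o(1)$. Outside $P$, only the exceptional neurons can therefore fire. By induction, $|S_t\setminus P|\le\delta k$ for all $t\ge1$, and (20) applies at every time.

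For (a), take the kernel, $\zeta_*$, $T$ and the sequence (9) of case (i), now with $\zeta_0>0$. The properties of (9) hold for every cue of quality at least $\rho$. By Hoeffding's inequality [16] we may assume that, with errors at most $\zeta$,

- every interval $I\subset[0,1]$ contains $|I|$ labels of $P$, in units of $k$;
- for every $i\in P$, the normalized sum in (20) is $m_0\Sigma_{z_i}(1)$ when $S=S_0$, and $\Sigma_{z_i}(s_t)$ when $S=\{j:z_j\le s_t\}$ with $t\le T$.

Let $k\Delta_t$ be the Hamming distance between $S_t$ and $\{j:z_j\le s_t\}$. For a nonexceptional $i\in P$, field minus threshold equals $\Sigma_{z_i}(s_t)-\theta(s_t)+O(\Delta_t+\zeta)$. By the first line of (8), the error term can change the sign only for labels in an interval of length $O(\Delta_t+\zeta)$. The first step is treated in the same way, using $m_0\ge\rho$. Hence
$$
\Delta_1\le\delta+O(\zeta),\qquad \Delta_{t+1}\le\delta+O(\Delta_t+\zeta),
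$$
with constants independent of $\zeta$, $\delta$ and the cue. Thus $e_T=\Delta_T=O(\delta+\zeta)$.

When $e_t$ and $\zeta$ are below a small fixed constant, the margin (10) makes every nonexceptional neuron of $P$ fire, so $e_{t+1}\le\delta$. Choosing $\zeta$ and then $\delta$ small enough proves (a).

For (b), define $U_z$ from $K$ and put $u_t=|S_t\cap P|/k$. We use the identity
$$
U_z(u)=\min_{0\le y\le\sup|K|}\Big[yu+\int_0^1(K(z,z')-y)_+\,dz'\Big]
$$
and the bound $K\le y+(K-y)_+$. Apply Hoeffding's inequality to $(K(z_i,\cdot)-y)_+$, for $y$ in a grid of mesh $\zeta$. It shows that the normalized sum in (20) is at most $U_{z_i}(|S\cap P|/k)+3\zeta$, simultaneously for all $S$ and all $i\in P$. For $t\ge1$, a nonexceptional $i\in P$ can therefore fire at time $t+1$ only if
$$
U_{z_i}(u_t)>\sqrt{\lambda u_t}+\zeta_0/2 .
$$
At time $1$ it can fire only if $m_0\Sigma_{z_i}(1)>\sqrt{\lambda v_0}$, which implies $U_{z_i}(1)>\sqrt\lambda\,b$.

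The functions $u\mapsto U_z(u)-\sqrt{\lambda u}$ are equicontinuous on $[0,2]$. Choose a finite grid between whose points they vary by less than $\zeta_0/4$. At each grid point, apply Hoeffding's inequality to the number of labels for which the function exceeds $\zeta_0/4$. Do the same for the set $\{z:U_z(1)>\sqrt\lambda\,b\}$. This gives (13) with $\ell=\sqrt\lambda$ and $\epsilon=2\delta$, for all times and all allowed thresholds.

Finally, $e_t\le\delta$ implies $|u_t-1|\le2\delta$. For small $\delta$, Lemma 3 excludes this at two consecutive times. ∎

The proof of (a) uses only the properties (8), so it also applies to symmetric couplings. The kernel
$$
\max(z,z',r)^{-1/2}+b\,\mathbf 1\{\min(z,z')\le r\}+\epsilon(2-z-z')
$$
satisfies (8) with $g(s)=\sqrt s$ and $\kappa=1/\Gamma$ before normalization. Its squared norm tends to $2$ as $r,\epsilon\to0$. Hence Theorem 2(a) holds with symmetric couplings for every $\rho$ and every $\lambda<1/2$.

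We can now evaluate the information content $\alpha I$ of [6], where $I$ is the mutual information between $\sigma_i$ and $\xi_i^1$. For bounded $v$, the entropy of $\sigma_i$ is $vaL+O(a)$ and its conditional entropy is $(v-m)aL+O(a)$. Thus $\alpha I\to m\lambda/2$, and retrieval adds $(1-m_0)\lambda/2$ nats per synapse to what the cue supplied.

For the covariance rule $\lambda\le\rho\le m_0$, so the supremum of this gain is $1/8$ nat, the value quoted above [4]. For general local rules, cues with $\rho>\rho_*$ gain less than $0.14$ nat, because $m_0\ge\rho$ and $\lambda_*\le1$. By Theorem 1, the supremum over all local rules, thresholds and cues of the diluted model is therefore $2/5$ nat, or
$$
\frac{2}{5\ln2}\approx0.577\ \text{bits per synapse}.
$$
This is $3.2$ times the classical value. It is approached as $m_0\to0$, and by Theorem 2(a) it is approached in the fully connected network as well.

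To conclude, in the sparse limit of the diluted model self-control is an optimal global threshold for centred additive local learning. It allows retrieval from any fixed positive overlap at $4/5$ of Gardner's loading, and both the adaptive threshold and the graded rule are needed for this. The results are asymptotic, and the bound (11) decays only logarithmically in $a$, so they do not measure the gain at moderate activities. For the fully connected network we have not excluded improvements from rules that are not graded, or from thresholds that come arbitrarily close to (4) or fall below it.

---

[1] D. J. Willshaw, O. P. Buneman and H. C. Longuet-Higgins, Nature **222**, 960 (1969).

[2] M. V. Tsodyks and M. V. Feigel'man, Europhys. Lett. **6**, 101 (1988); M. V. Tsodyks, *ibid.* **7**, 203 (1988); J. Buhmann, R. Divko and K. Schulten, Phys. Rev. A **39**, 2689 (1989).

[3] E. Gardner, J. Phys. A **21**, 257 (1988).

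[4] F. Schwenker, F. T. Sommer and G. Palm, Neural Networks **9**, 445 (1996).

[5] S. Amari, Neural Networks **2**, 451 (1989); M. Okada, *ibid.* **9**, 1429 (1996).

[6] D. R. C. Dominguez and D. Bollé, Phys. Rev. Lett. **80**, 2961 (1998).

[7] K. Kitano and T. Aoyagi, J. Phys. A **31**, L613 (1998); D. Bollé and G. Massolo, arXiv:cond-mat/9909443; D. Bollé and D. Dominguez Carreta, arXiv:cond-mat/9912101. Several threshold laws for the diluted model are compared by S. Grosskinsky, arXiv:cond-mat/9903114.

[8] P. Dayan and D. J. Willshaw, Biol. Cybern. **65**, 253 (1991); G. Palm and F. T. Sommer, Network **3**, 177 (1992); A. Knoblauch, Neural Comput. **23**, 1393 (2011).

[9] A. Lansner, A. Knoblauch, N. B. Ravichandran and P. Herman, arXiv:2605.01074.

[10] E. Gardner, J. Phys. A **22**, 1969 (1989); K. Y. M. Wong and D. Sherrington, *ibid.* **23**, 4659 (1990).

[11] V. Gripon, J. Heusel, M. Löwe and F. Vermet, arXiv:1512.08892; M. Löwe and F. Vermet, arXiv:2603.26217.

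[12] A. Joseph and A. R. Barron, IEEE Trans. Inf. Theory **60**, 919 (2014).

[13] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun and L. Zdeborová, Phys. Rev. X **2**, 021005 (2012); A. Karbasi, A. H. Salavati and A. Shokrollahi, arXiv:1301.1555.

[14] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[15] C. M. Newman, Neural Networks **1**, 223 (1988).

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013). If a function $f$ of independent variables changes by at most $d_i$ when the $i$th variable is changed, then $\Pr(f-Ef\ge y)\le\exp(-2y^2/\sum_id_i^2)$ for $y\ge0$. Hoeffding's inequality is the case where $f$ is a sum.
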